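# A Short Proof of Arbitrarily Slow Global Convergence in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n$ be any estimate of a density $f$ on $R^d$ from $n$ independent observations, and let $p\ge1$. We give a short proof of both parts of Devroye's theorem (1983) on uniform and individual lower bounds for the $L_p$ error. The individual bound is obtained for every sample size: if $0<a_n<1$ and $a_n\to0$, then some density $f$, bounded by 2 and vanishing outside $[0,1]^d$, satisfies

$$E\Big(\int|f_n(x)-f(x)|^p\,dx\Big)\ge a_n\qquad\text{for all } n.$$

For $p=1$, one may instead take $f$ to be a mixture of disjoint translates of any prescribed density on $[0,1]^d$. Both parts follow from one application of Bessel's inequality, without a random parameter, conditioning, or Fatou's lemma.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $R^d$, and write $E_f$ for the corresponding expectation. By a *density estimate* we mean any sequence of real Borel functions $f_n(x)=f_n(x,X_1,\dots,X_n)$. For a fixed $p\ge1$, its risk is

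$$J_n(f)=E_f\Big(\int|f_n(x)-f(x)|^p\,dx\Big)\in[0,\infty].$$

Devroye (1983) showed that, on two quite small classes, $J_n(f)/\int f^p$ cannot tend to 0 uniformly. He also showed that for a single $f$ the risk can exceed any given null sequence infinitely often. For $p=1$, Birgé (1986) replaced "infinitely often" by "for all $n$", and Devroye (1995) gave a shorter proof of this for decreasing sequences with $a_1\le1/32$.

The usual proof of such results has three steps. First, one attaches an independent random bit to each of infinitely many cells and shows, by conditioning, that the bits of the empty cells cannot be guessed. Second, one designs cell probabilities for which the expected mass of the empty cells decreases slowly. Third, one extracts from the resulting average bounds a single bit sequence that is bad for infinitely many $n$.

Devroye (1983) carries out the third step with Fatou's lemma and a second moment estimate. The shortest version known to us first replaces the risk by a suitably bounded quantity, so that Fatou's lemma applies directly; see Györfi et al. (2002, Chap. 3) for regression. The scheme remains standard in learning theory, from Antos and Lugosi (1998) to Høgsgaard and Pabbaraju (2026). A bound for all $n$ requires a further argument, since Fatou's lemma used in this way yields only a subsequence. (Our accounts of Birgé (1986), Devroye (1995) and Györfi et al. (2002) are from memory. The proofs below use no result from the literature cited.)

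In this note we do not look at empty cells. We observe instead that a bounded function can be strongly correlated with only a few of many orthogonal sign patterns, and we build $f$ from patterns that the estimate neglects.

The classes are those of Devroye (1983):

$G$: the densities $f\le2$ that are zero off $[0,1]^d$.

$G(g)$: the mixtures $\sum_i q_i\,g(x+x_i)$. Here $g$ is a given density that is zero off $[0,1]^d$, the $q_i\ge0$ sum to 1, and at each $x$ at most one of the translates $g(x+x_i)$ is nonzero.

**Theorem 1.** *Let $(f_n)$ be any density estimate and let $p\ge1$. Let $\mathcal F$ be $G$, or $G(g)$ with $\int g^p<\infty$.*

*(i) We have*
$$\inf_n\ \sup_{f\in\mathcal F}\ J_n(f)\Big/\int f^p\ \ge\ 1/2^{p-1}.$$

*(ii) Assume that $\mathcal F=G$, or that $\mathcal F=G(g)$ and $p=1$. If $0<a_n<1$ and $a_n\to0$, then there is an $f\in\mathcal F$ such that $J_n(f)\ge a_n$ for all $n\ge1$.*

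*Remark 1.* (The original statement). Part (i) is Devroye's Theorem 1(i). To recover his part (ii), let $a_n$ be any positive null sequence and apply (ii) to $\min(1/2,\sqrt{a_n})$. This gives an $f$ with $J_n(f)/a_n\to\infty$. Since $\int f^p\le2^{p-1}$ on $G$, we obtain

$$\sup_{f\in G}\limsup_n\ a_n^{-1}J_n(f)\Big/\int f^p=\infty,\qquad \sup_{f\in G(g)}\limsup_n\ a_n^{-1}E_f\Big(\int|f_n-f|\Big)=\infty,$$

even with $\liminf$ in place of $\limsup$. If $g$ is infinitely differentiable on $R^d$, then so is the $f\in G(g)$ constructed below, and each of its derivatives is bounded and integrable.

*Remark 2.* (The range of $a_n$). No monotonicity is assumed in (ii), and the upper limit 1 cannot be raised. The estimate $f_n=I_{[0,1]^d}$ has $J_n(f)\le1$ on $G$, and for $p=1$ the estimate $f_n=0$ has $J_n(f)=1$ for all $f$.

*Remark 3.* (Sources of the argument). The two families in Section 2 are adapted from Devroye (1983). Densities built from Rademacher functions serve in an impossibility proof of Nobel, Morvai and Kulkarni (1998). The use of Bessel's inequality to find a neglected sign pattern is borrowed from lower bounds for statistical queries (Blum et al., 1994). Paying a factor exponential in $n$ for a change of measure, and overcoming it by the number of candidates, resembles the packing argument of differential privacy (Hardt and Talwar, 2010). What we add is their combination in Lemma 1, whose choice of pattern is valid for all $n$ and does not depend on how $f$ is completed elsewhere. This is why the third step above disappears. The price is a very large number of cells, which is immaterial for Theorem 1.

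## 2. Proofs

Given finitely or countably many positive *weights* $q_i$ with sum 1, we define a reference density $h$ and disjoint *cells* $Q_i$ as follows.

*Family 1* (for $G(g)$). Put $x_i=(2i,0,\dots,0)$, $Q_i=[0,1]^d-x_i$ and $h(x)=\sum_i q_i\,g(x+x_i)$.

*Family 2* (for $G$). Put $h=I_{[0,1]^d}$, and cut $[0,1]^d$ into slabs $Q_i$ of volume $q_i$.

In both families $\int_{Q_i}h=q_i$, and cells of equal weight have the same finite positive value of $\int_{Q_i}h^p$. If $S$ is a union of cells of total weight $1/2$, then $2hI_S\in\mathcal F$.

A *block of order* $m\ge1$ is a union of $2^m$ cells of equal weight. A *half* of the block is a union of $2^{m-1}$ of these cells.

**Lemma 1.** *Every block $C$ of order $m$ has a half $S$ with the following property. For every density $f\le2h$ that equals $2hI_S$ on $C$, and for every $n\ge1$,*

$$J_n(f)\ \ge\ \Big(1-\frac{p\,2^n}{\sqrt m}\Big)\int_C h^p .$$

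*Proof.* Let $\nu$ be the probability measure on $C$ with density proportional to $h^p$. Label the cells of $C$ by the $2^m$ vectors in $\{-1,1\}^m$, and let $r_k(x)$ be the $k$-th coordinate of the label of the cell containing $x$. The cells have equal $\nu$-measure, so $r_1,\dots,r_m$ are orthonormal in $L_2(\nu)$.

Where $h(x)>0$, let $u_n(x)$ be the point of $[-1,1]$ nearest to $f_n(x)/h(x)-1$. Put

$$c_{nk}=\int u_n r_k\,d\nu .$$

By Bessel's inequality, $\sum_{k=1}^m c_{nk}^2\le\int u_n^2\,d\nu\le1$ for every sample. Hence

$$\sum_{k=1}^m\ \sum_{n=1}^\infty 2^{-n}E_h(c_{nk}^2)\le1 .$$

Fix a $k$ for which the inner sum is at most $1/m$, and let $S=\{x\in C: r_k(x)=1\}$.

Now let $f$ be as in the statement. Since $f\le 2h$, the joint density of $X_1,\dots,X_n$ under $f$ is at most $2^n$ times their joint density under $h$. Thus, for all $n$,

$$(E_f\,c_{nk})^2\le E_f(c_{nk}^2)\le2^nE_h(c_{nk}^2)\le4^n/m. \tag{1}$$

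On $C$ we have $f=h(1+r_k)$. As $r_k=\pm1$, truncation to $[-1,1]$ cannot increase the distance to $r_k$. So, at the points of $C$ where $h>0$,

$$|f_n-f|^p\ \ge\ h^p|u_n-r_k|^p\ =\ h^p(1-u_nr_k)^p\ \ge\ h^p(1-p\,u_nr_k),$$

the last step being Bernoulli's inequality. Integration gives

$$\int|f_n-f|^p\ \ge\ (1-p\,c_{nk})\int_C h^p .$$

Take expectations and use (1). ∎

*Proof of Theorem 1.* (i) Take $2^m$ weights equal to $2^{-m}$, so that the cells form a single block. With $S$ from Lemma 1, the density $f=2hI_S$ lies in $\mathcal F$ and has $\int f^p=2^{p-1}\int h^p$. Therefore

$$J_n(f)\Big/\int f^p\ \ge\ \Big(1-\frac{p\,2^n}{\sqrt m}\Big)\Big/2^{p-1}.$$

For each fixed $n$, let $m\to\infty$.

(ii) Choose $\theta\in(0,1)$ with $a_n\le\theta^2$ for all $n$. The numbers $w_j=\theta(1-\theta)^{j-1}$, $j\ge1$, sum to 1. Let $j(n)$ be the largest $j$ such that $a_n\le\theta w_j$. If $j(n)=j$, then $a_n>\theta w_{j+1}$, and for given $j$ this holds for only finitely many $n$. We can therefore choose integers $m_j\ge1$ so large that

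$$1-\frac{p\,2^n}{\sqrt{m_j}}\ge\theta\qquad\text{whenever } j(n)=j .$$

Split each $w_j$ into $2^{m_j}$ equal weights. These weights determine $h$ and blocks $C_j$ of order $m_j$. Since $h$ is an indicator or $p=1$, we have $\int_{C_j}h^p=\int_{C_j}h=w_j$.

Let $S_j$ be the half of $C_j$ given by Lemma 1, and put

$$f=2h\sum_{j=1}^\infty I_{S_j}.$$

The $S_j$ have total weight $1/2$, so $f\in\mathcal F$. Also, $f\le2h$, and $f=2hI_{S_j}$ on each $C_j$. For every $n$, Lemma 1 applied to $C_{j(n)}$ now yields

$$J_n(f)\ \ge\ \theta\,w_{j(n)}\ \ge\ a_n. \qquad ∎$$

## References

Antos, A., Lugosi, G.: Strong minimax lower bounds for learning. *Machine Learning* **30**, 31–56 (1998)

Birgé, L.: On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71**, 271–291 (1986)

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: *Proc. 26th ACM Symposium on Theory of Computing*, pp. 253–262 (1994)

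Devroye, L.: On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **62**, 475–483 (1983)

Devroye, L.: Another proof of a slow convergence result of Birgé. *Statist. Probab. Lett.* **23**, 63–67 (1995)

Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: *A Distribution-Free Theory of Nonparametric Regression.* New York: Springer 2002

Hardt, M., Talwar, K.: On the geometry of differential privacy. In: *Proc. 42nd ACM Symposium on Theory of Computing*, pp. 705–714 (2010)

Høgsgaard, M.M., Pabbaraju, C.: Agnostic language identification and generation. arXiv:2601.23258 (2026)

Nobel, A.B., Morvai, G., Kulkarni, S.R.: Density estimation from an individual numerical sequence. *IEEE Trans. Inform. Theory* **44**, 537–541 (1998)
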